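\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\dk}{d_{\rm K}}

\begin{document}
\begin{center}
\Large\bf Sharp steady-state Poisson approximation for queues and networks
with many long-range dependent sources
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Packet traffic is a superposition of many sources, each of which may be
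long-range dependent, whereas much of queueing theory assumes Poisson input.
We bound the steady-state error of the Poisson model, in total variation and
for the whole state of a network, when the $N$ sources are independent,
stationary and ergodic, with bounded stochastic intensities. No rate of decay
of correlations is assumed. For a fixed feedforward network of work-conserving
head-of-the-line stations, with speeds and class rates of order $N$, loads at
most $\rho$ and packet sizes of finite variance, the error is
$O(1/(N(1-\rho)^2))$. For a Markovian network with arbitrary routing whose
Poisson version relaxes exponentially, in $L^2$ or in a weighted supremum norm,
the long-run error is at most a constant times the product of the relaxation
time and a burstiness rate that does not grow with $N$. For a Jackson network
this is again $O(1/(N(1-\rho)^2))$. This order is attained. For a single queue
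with i.i.d.\ Poisson ON/OFF sources, periods with densities, sizes of finite
variance and $\rho\to1$, the error tends to zero if and only if
$N(1-\rho)^2\to\infty$. In that case we find the exact leading term of the
error in the workload distribution. It does not depend on the tails of the
ON- and OFF-periods.
\end{abstract}

\section{Introduction}

A standard model of a packet source alternates between silent periods and
periods of Poisson transmission. When these periods are heavily tailed, the
traffic is long-range dependent, and it stays so however many sources are
superposed. On the other hand, a superposition of $N$ sources is locally close
to a Poisson process. A basic question of performance analysis is which of
these two facts governs the queues, and hence when the Pollaczek--Khinchine
formula or Jackson's product form may be used.

Cao and Ramanan~\cite{CR} proved that, for a single link at a fixed load
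$\rho<1$, steady-state overflow probabilities converge to their Poisson values
as $N\to\infty$. Dai~\cite{Dai} raised two questions about this result. Does it
extend to general ON, OFF and packet size distributions? How does the rate of
convergence depend on $N$ and $\rho$ together? Dai then proved limit theorems
for the queue started empty. The limit is a reflecting Gaussian process when
$N(1-\rho)^2$ tends to a positive constant, and a reflecting fractional
Brownian motion in a regime of still heavier traffic.

In this paper we answer both questions in steady state, and we carry the upper
bound over to networks. The general form of our estimates is
\begin{equation}\label{e:principle}
\mbox{total variation error of the Poisson model}\ \le\ C\beta\tau .
\end{equation}
Here $\tau$ is the relaxation time of the network \emph{under Poisson input}.
The rate $\beta$ is computed from the mean and peak rates of the sources, and
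does not grow with $N$. The sources are independent, stationary and ergodic,
with bounded intensities, and their dependence in time is otherwise arbitrary.
Since packets arrive at a rate of order $N$, \eqref{e:principle} says that a
network which forgets its past within $o(N)$ packets behaves as if its input
were Poisson.

Theorem~\ref{t:ff} proves \eqref{e:principle}, uniformly in the loads, for
feedforward networks with head-of-the-line service and general packet sizes of
finite variance. Theorem~\ref{t:markov} proves it for Markovian networks with
any routing and scheduling, under an exponential relaxation condition on the
Poisson model alone. We verify this condition for Jackson networks at every
subcritical load. Theorem~\ref{t:single} concerns the queue of~\cite{Dai}. It
gives a bound with an explicit constant, the exact first-order error in heavy
traffic, and a converse.

The parameter $N(1-\rho)^2$ has a long history. Albin~\cite{Albin} observed in
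simulations of renewal sources that the Poisson approximation deteriorates as
$\rho$ increases. Newell~\cite{Newell} explained this by approximate arguments
which require $N(1-\rho)^2\gg1$, and Whitt~\cite{Whitt} proved a process limit
for renewal sources when $N(1-\rho)^2$ converges. Our theorems prove Newell's
criterion for stationary distributions, in the settings just described.
Cruise~\cite{Cruise} obtained a Poisson limit for a single queue at the level
of large deviations. Seo, Chatterjee and Varshney~\cite{SCV} studied a single
queue with sparse renewal sources. Ozturk, Mazumdar and Likhanov~\cite{OML}
found logarithmic many-sources asymptotics for networks with small buffers.
Poisson approximation of a superposition on a fixed window is quantified
in~\cite{Schuh,CX}; see also~\cite{CXZ}. We know of no earlier steady-state
bound of order $1/(N(1-\rho)^2)$ for long-range dependent sources, even for one
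queue.

The difficulty is that the true network need not relax at any useful rate, so
that perturbation bounds which assume a uniformly small change of transition
kernel~\cite{Kart} do not apply. We expand the likelihood of the superposition
in Poisson chaos. The first chaos vanishes, which gives an error of order
$\beta t$ on a window of length $t$. This handles the past up to a time of order
$1/\beta$, and the maximal ergodic theorem handles the rest. The expansion is a
point process version of the Charlier expansions of Shorgin~\cite{Shorgin} and
Roos~\cite{Roos}, and is related to the factorial moment expansion of
B{\l}aszczyszyn~\cite{Bl}.

All our bounds are on absolute errors. We make no claim about relative errors
of very small overflow probabilities. For networks with feedback other than
Jackson networks, we do not determine how the relaxation constants depend on
the load.

We use the following notation. The total variation distance between two laws
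is $\dtv$, and the supremum distance between two distribution functions is
$\dk$. We write $x\vee y=\max(x,y)$ and $x^+=x\vee0$. The letter $C$ denotes
constants that may change from line to line. If $Y$ is a stationary sequence or
measurable process, $Y^*$ is the supremum of the averages of $|Y|$ over the
intervals that end at $0$ (or over those that start at $0$). The maximal
ergodic theorem~\cite{Krengel}, which needs no ergodicity, states that
\begin{equation}\label{e:max}
\PP(Y^*>y)\le\frac{\EE|Y(0)|}{y},\qquad
\|Y^*\|_p\le\frac p{p-1}\|Y(0)\|_p\quad(p>1).
\end{equation}

Section~\ref{s:model} describes the sources and the networks.
Section~\ref{s:thm} states the theorems, and Section~\ref{s:proof} contains
their proofs.

\section{Queueing model formulation}\label{s:model}

There are $N$ independent sources. Source $n$ is a simple, stationary and
ergodic point process on $\mathbb R$ with mean rate $\lambda_n>0$. We assume
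that it has a stochastic intensity, with respect to its own history, bounded
by a constant $a_n$, its \emph{peak rate}. Let $\cH_s$ be the history of all
sources up to time $s$. Source $n$ belongs to a class $r(n)\in\{1,\dots,R\}$,
and no class is empty. The network sees only the times and classes of the
packets, which we call the \emph{arrivals}. Put
\begin{equation}\label{e:beta}
\Lambda_r=\sum_{n:\,r(n)=r}\lambda_n,\qquad
\Lambda=\sum_{r}\Lambda_r,\qquad
\beta=\sum_{n=1}^N\frac{a_n^2}{\Lambda_{r(n)}} .
\end{equation}
In the \emph{Poisson model} the classes arrive as independent Poisson processes
with rates $\Lambda_r$. We write $\PP_0,\EE_0$ for this model and $\PP,\EE$ for
the true one.

The main example is the Poisson ON/OFF source of~\cite{Dai}. Its ON- and
OFF-periods are two independent i.i.d.\ sequences with finite positive means.
Their stationary alternation is recorded by a process $W_n(t)\in\{0,1\}$ with
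mean $\gamma$, and given $W_n$ the packets form a Poisson process of intensity
$\lambda W_n(t)$. For $N$ such sources with a common law, divided in any way
into $R$ classes,
\begin{equation}\label{e:onoff}
\Lambda=N\lambda\gamma,\qquad \beta=R\lambda/\gamma .
\end{equation}
Other examples are finite-state Markovian arrival processes and renewal
processes with bounded hazard rate.

A \emph{feedforward network} has stations $1,\dots,J$ with speeds $\mu_j$ and
infinite buffers. Class $r$ follows a fixed increasing sequence of stations,
and we write $j\in r$ if it visits $j$. Each class $r$ packet carries a vector
$(v_{rj})_{j\in r}$ of positive sizes, with means $\bar v_{rj}$ and finite
variances. These vectors are independent of each other and of the sources, and
are identically distributed within a class. The components of one vector may be
dependent. In particular, a packet may keep its size along its route.

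Each station is work-conserving and \emph{head-of-the-line}: it divides its
whole speed among the oldest packets of the classes present. It does so by a
fixed rule that uses only what has reached the station during its current busy
period. First-in first-out service, static priorities and generalized processor
sharing are examples. The \emph{state} is the list of packets present, with
their classes, sizes, residual sizes and times of arrival at the stations
visited. Let $X^s$ be the state at time $0$ of the network started empty at
time $-s$.

A \emph{Markovian network}, observed at the multiples of a time $\tau>0$, is a
sequence of states in a standard Borel space that satisfies
\begin{equation}\label{e:rec}
X_{k+1}=\Phi(X_k,\alpha_k,U_k),\qquad k\ge0 .
\end{equation}
Here $\Phi$ is measurable, and $\alpha_k$ denotes the arrivals in
$(k\tau,(k+1)\tau]$, shifted to $(0,\tau]$. The $U_k$ are i.i.d.\ and
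independent of $X_0$ and the sources. They carry the service and routing
randomness. We assume that, given $\cH_0$, the state $X_0$ is independent of
the future of the sources. Feedback, finite buffers, and state-dependent
routing and scheduling are all allowed. In the Poisson model $(X_k)$ is a Markov
chain, and we call its kernel $P$. In the true model it is in general not
Markov.

\section{Poisson approximation theorems}\label{s:thm}

\subsection{Feedforward networks with general service times}

\begin{condition}[spare capacity]\label{c:ff}
There is a number $0<\Delta\le\Lambda$ such that
$\mu_j-\sum_{r:\,j\in r}\Lambda_r\bar v_{rj}\ge\Delta$ for every station $j$.
\end{condition}

\begin{theorem}\label{t:ff}
Consider a feedforward network with sources as in Section~\ref{s:model}, under
Condition~\ref{c:ff}. Almost surely, $X^s$ takes the same value for all large
$s$. Call this steady state $X$ in the true model and $X^{\rm Poi}$ in the
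Poisson model. Then
\[
\dtv(X,X^{\rm Poi})\le C\,\frac{\beta\Lambda}{\Delta^2},
\]
where $C$ depends only on the routes and on the means and variances of the
sizes.
\end{theorem}

\begin{remark}
For the sources in \eqref{e:onoff} the bound is $CN\lambda^2/\Delta^2$. Thus
spare capacity much larger than $\lambda\sqrt N$ is enough, whatever the ON and
OFF distributions are. In general, if the peak rates are bounded, the speeds and
class rates are of order $N$, and the loads are at most $\rho$, the bound is
$O(1/(N(1-\rho)^2))$.
\end{remark}

\subsection{Markovian networks with feedback}

Suppose that $P$ has an invariant probability $\pi$. Let $\|f\|$ denote either
the norm of $L^2(\pi)$, or $\sup_x|f(x)|/V(x)$ for a finite measurable function
$V\ge1$.

\begin{condition}[relaxation of the Poisson model]\label{c:markov}
There is $K\ge1$ such that, whenever $\|f\|<\infty$,
\begin{equation}\label{e:relax}
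\pi|f|\le K\|f\|,\qquad \|(Pf^2)^{1/2}\|\le K\|f\|,\qquad
\|Pf-\pi f\|\le\frac{\|f\|}{8K}.
\end{equation}
\end{condition}

In $L^2(\pi)$ the first two inequalities always hold with $K=1$. The condition
then says that the Poisson model contracts centered functions by a factor $8$ in
time $\tau$.

\begin{theorem}\label{t:markov}
Consider a Markovian network with sources as in Section~\ref{s:model}, under
Condition~\ref{c:markov}. In the $L^2$ case assume that the law of $X_0$ has a
density with respect to $\pi$. Then
\[
\limsup_{k\to\infty}\dtv(X_k,\pi)\le C_K\,\beta\tau ,
\]
where $C_K$ depends only on $K$. In particular, if the law of $X_k$ does not
depend on $k$, it is within $C_K\beta\tau$ of $\pi$.
\end{theorem}

Stability of the true network is not among the assumptions.

\begin{remark}
Suppose that some skeleton $P_1$ of the Poisson model is $V_0$-uniformly
ergodic. That is, $V_0\ge1$, $\pi V_0<\infty$ and
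$\int V_0\,d|P_1^n(x,\cdot)-\pi|\le Bq^nV_0(x)$ for some $B<\infty$ and $q<1$.
By the Cauchy--Schwarz inequality, \eqref{e:relax} holds with $V=\sqrt{V_0}$,
$K^2=B+\pi V_0$ and $P=P_1^n$ for large $n$. Running the network $N$ times
faster divides $\tau$ by $N$ and leaves $K$ unchanged. So, at fixed loads and
with bounded peak rates, the error is $O(1/N)$ for every such network.
\end{remark}

Now consider an open Jackson network of single exponential servers with rates
$\mu_j$, in which each class enters at a fixed station. Let $\nu_j>0$ solve the
traffic equations, and assume $\rho_j=\nu_j/\mu_j<1$. Let $\nu_{ij}$ be the mean
flow from $i$ to $j$, where the index $0$ stands for the outside. Let $g>0$ be
the largest number such that
\begin{equation}\label{e:g}
\frac12\sum_{i,j=0}^J\nu_{ij}(y_i-y_j)^2\ge g\sum_{j=1}^J\nu_jy_j^2
\qquad\mbox{whenever }y_0=0 .
\end{equation}
It depends only on the routing and on the proportions $\Lambda_r/\Lambda$.

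\begin{corollary}\label{c:jackson}
Feed this network with sources as in Section~\ref{s:model}. Let $Q(t)$ be the
vector of queue lengths, and put
$\tau=9/(g\min_j\mu_j(1-\rho_j)^2)$ and
$\pi(x)=\prod_j(1-\rho_j)\rho_j^{x_j}$. Then, with an absolute constant $C$,
\[
\limsup_{k\to\infty}\dtv(Q(k\tau),\pi)\le
\frac{C\beta}{g\,\min_j\mu_j(1-\rho_j)^2}.
\]
\end{corollary}

\subsection{The exact error for Poisson ON/OFF sources}

Consider one server of speed $\mu$, fed by $N$ i.i.d.\ Poisson ON/OFF sources.
The sizes are i.i.d.\ copies of a positive variable $v$ with mean $1$. Put
$\rho=\Lambda/\mu<1$ and $\Delta=\mu-\Lambda$. Let $L$ be the stationary amount
of unfinished work, in units of size, and let $L_0$ be the same quantity in the
M/G/1 queue. Define
\[
\delta^2=\frac{N\lambda^2\gamma(1-\gamma)}{\Delta^2}
=\frac{1-\gamma}{\gamma}\,\frac{\rho^2}{N(1-\rho)^2}.
\]

\begin{condition}[heavy traffic]\label{c:ht}
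The rate $\lambda$ and the ON, OFF and size distributions are fixed. The ON and
OFF distributions have densities, and $\sigma^2=\EE v^2<\infty$. The pair
$(N,\mu)$ runs through a sequence along which $\rho\to1$.
\end{condition}

\begin{theorem}\label{t:single}
{\rm(i)} For all $N$, all $\rho<1$, and all ON, OFF and size distributions with
finite means,
\[
\dk(L,L_0)\le2\delta^2 .
\]
{\rm(ii)} Assume Condition~\ref{c:ht} and $N(1-\rho)^2\to\infty$. Put
$b=\sigma^2/(2(1-\rho))$. Then, uniformly in $y\ge0$,
\[
\PP(L>by)-\PP(L_0>by)=\delta^2\Big(\tfrac12y^2e^{-y}+o(1)\Big).
\]
In particular, $\dk(L,L_0)/\delta^2\to2e^{-2}$.

\noindent{\rm(iii)} Assume Condition~\ref{c:ht} and that $N(1-\rho)^2$ stays
bounded. Then $\liminf\dk(L,L_0)>0$.
\end{theorem}

\begin{remark}
Under Condition~\ref{c:ht}, Theorems~\ref{t:ff} and~\ref{t:single} show that
$\dtv(L,L_0)\to0$ if and only if $N(1-\rho)^2\to\infty$, and that the distance
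is then of exact order $1/(N(1-\rho)^2)$. The Gaussian regime of~\cite{Dai} is
therefore precisely where the Poisson model stops being valid. The order in
Corollary~\ref{c:jackson} is attained as well. Indeed, for exponential sizes the
work is a sum of $Q$ independent exponential variables under either input, so
$\dk(L,L_0)$ is a lower bound for the total variation distance between the
queue lengths.
\end{remark}

\section{Proof of main theorems}\label{s:proof}

We begin with an estimate for the arrivals in one window. Fix an interval
$(s,s+t]$, and let $\mathsf m$ be the intensity measure of the Poisson model on
$(s,s+t]\times\{1,\dots,R\}$. Inner products and norms $\|\cdot\|_2$ of kernels
are taken in $L^2(\mathsf m^k)$. We use the Wiener--It\^o expansion
\cite[Chapters 12 and 18]{LP}. Every $F\in L^2(\PP_0)$ is an orthogonal sum
$\sum_{k\ge0}F_k$, where $F_0=\EE_0F$, $F_k=I_k(f_k)/k!$ with $f_k$ symmetric,
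and $\EE_0I_k(f)I_k(f')=k!\langle f,f'\rangle$. For bounded $u$,
\begin{equation}\label{e:expo}
e^{-\langle1,u\rangle}\prod_x(1+u(x))=\sum_{k\ge0}\frac{I_k(u^{\otimes k})}{k!},
\end{equation}
where the product is over the arrivals. For $0<\kappa\le1$ define the Hilbert
norm
\[
|F|_\kappa^2=\sum_{k\ge0}\kappa^k\,\EE_0F_k^2 .
\]
Thus $|\cdot|_1$ is the norm of $L^2(\PP_0)$.

\begin{lemma}\label{l:window}
Suppose that $\beta t\le\kappa/100$. For every function $F\in L^2(\PP_0)$ of
the arrivals in $(s,s+t]$,
\begin{align}
|\EE F-\EE_0F|&\le25\,\beta t\kappa^{-1}|F|_\kappa,\label{e:w1}\\
|\EE[F\mid\cH_s]|&\le e^{Z_\kappa(s,t)}|F|_\kappa .\label{e:w2}
\end{align}
The variable $Z_\kappa(s,t)\ge0$ is $\cH_s$-measurable and stationary in $s$,
and its mean is at most $25\beta t/\kappa$. For a regular version of the
conditional law, \eqref{e:w2} holds almost surely for all $F$ at once.
\end{lemma}

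\begin{proof}
Let $\EE'$ be either $\EE$ or expectation under a regular conditional law given
$\cH_s$. In both cases the sources are independent. The $k$th factorial moment
measure of source $n$ in the window has a Lebesgue density at most $a_n^k$. This
follows by applying the compensation formula $k$ times, starting from the latest
point. Its density $p_{n,k}$ with respect to $\mathsf m^k$ therefore satisfies
\[
\|p_{n,k}\|_2\le b_n^k,\qquad
b_n^2=a_n^2t/\Lambda_{r(n)},\qquad \sum_nb_n^2=\beta t .
\]
The generating functional $\EE'\prod(1+u)$ of source $n$ is
$G_n(u)=\sum_k\langle p_{n,k},u^{\otimes k}\rangle/k!$.

For a series $\sum_k\langle g_k,u^{\otimes k}\rangle/k!$ with symmetric kernels,
call $\sum_k\|g_k\|_2z^k/k!$, $z\ge0$, its majorant. The $k$th kernel of a
product of two series is the symmetrization of
$\sum_j\binom kjg_j\otimes g'_{k-j}$. So the majorant of a product is at most
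the product of the majorants.

The series $G_n(u)e^{-\langle p_{n,1},u\rangle}$ has constant term $1$, no
linear term, and $k$th kernel of norm at most $(2b_n)^k$. Its majorant is at
most $e^{2b_nz}-2b_nz\le e^{4b_n^2z^2}$. Let $G$ be the product of these $N$
series, with kernels $g_k$. Then $g_0=1$, $g_1=0$, and the majorant of $G$ is at
most $e^{4\beta tz^2}$. Taking $z^2=k/(8\beta t)$ and using $k!\le k^k$, we get
\begin{equation}\label{e:gk}
\kappa^{-k}\|g_k\|_2^2/k!\le x^k,\qquad x=8e\beta t/\kappa<0.22 .
\end{equation}

Put $\xi=\sum_np_{n,1}-1$. For the superposition,
$e^{-\langle1,u\rangle}\EE'\prod(1+u)=G(u)e^{\langle\xi,u\rangle}$. Let $f_k$
be the kernels of this series. By Cauchy--Schwarz,
$\|f_k\|_2^2\le2^k\sum_j\binom kj\|g_j\|_2^2\|\xi\|_2^{2(k-j)}$. Hence
\begin{equation}\label{e:fk}
\sum_{k\ge0}\frac{\|f_k\|_2^2}{\kappa^kk!}
\le\Big(1+\sum_{j\ge2}(2x)^j\Big)e^{2\|\xi\|_2^2/\kappa}
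\le e^{2x+2\|\xi\|_2^2/\kappa}.
\end{equation}
So $\mathcal L=\sum_kI_k(f_k)/k!$ belongs to $L^2(\PP_0)$. By \eqref{e:expo},
$\EE_0[\mathcal L\prod(1+u)]=\EE'\prod(1+u)$ for $-1\le u\le0$. A finite signed
measure on finite configurations is determined by its generating functional.
Thus $\mathcal L$ is the density of the arrivals, and
$\EE'F=\sum_k\EE_0[\mathcal L_kF_k]$.

If $\EE'=\EE$, then $\xi=0$ by stationarity, and $f_k=g_k$. By Cauchy--Schwarz
and \eqref{e:gk}, $|\EE F-\EE_0F|\le x(1-x)^{-1/2}|F|_\kappa$. This gives
\eqref{e:w1}. In the conditional case, \eqref{e:fk} gives \eqref{e:w2} with
$Z_\kappa(s,t)=x+\|\xi\|_2^2/\kappa$. Here
$\xi=\sum_n(p_{n,1}-\EE p_{n,1})$ is a sum of independent centered terms, so
$\EE\|\xi\|_2^2\le\sum_nb_n^2=\beta t$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ff}}

Put $\tau=\Lambda/\Delta^2$, so that $\Lambda\tau\ge\Delta\tau\ge1$. Number the
packets of each class $1,2,\dots$ backwards from time $0$. Let $A^r(t)$ be the
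number of class $r$ arrivals in $(-t,0]$. Let $S_{rj}(i)$ be the total size at
station $j$ of the class $r$ packets $1,\dots,i$. For a constant
$\eta\in(0,1)$ and $u\ge\tau/\eta$, define
\begin{align*}
\cA_u&=\{|A^r(t)-\Lambda_rt|\le\eta\Delta(t\vee u)\ \mbox{for all $r$ and all $t\ge0$}\},\\
\cS_u&=\{|S_{rj}(i)-\bar v_{rj}i|\le\eta\Delta((i/\Lambda)\vee u)\
\mbox{for all $r$, $j\in r$, $i\ge0$}\}.
\end{align*}
The next lemma is a quantitative form of the backward construction of
Loynes~\cite{Loynes}.

\begin{lemma}\label{l:couple}
There is $\eta>0$, depending only on the routes and the mean sizes, such that on
$\cA_u\cap\cS_u$ the states $X^s$ with $s\ge4^Ju$ are all equal.
\end{lemma}

\begin{proof}
Write $e(t)=\eta\Delta(t\vee u)$, and note that $e(t)\ge1$. In this proof the
constants do not depend on $\eta$, provided it is small. Start the network empty
at any time $-s$. Let $Q_{rj}(t)$ be the number of class $r$ packets at station
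$j$ at time $-t$. We prove by induction on $j$ that, for all $t\ge0$:
\begin{itemize}
\item[(a)] if station $j$ is busy at $-t$, in a busy period that began at $-t'$,
then $t'\vee u\le2(t\vee u)$;
\item[(b)] $Q_{rj}(t)\le Ce(t)$.
\end{itemize}

Consider the class $r$ packets that reach $j$ during $[-t',-t]$. Packets of one
class never overtake each other, so their numbers are consecutive. These numbers
exceed $A^r(t)$. Just before $-t'$, each of these packets either had not entered
the network or was upstream of $j$. The class $r$ packets upstream of $j$ are the
most recent ones to have entered. By $\cA_u$, and by (b) for the earlier
stations, the numbers lie in
\[
\big(\Lambda_rt-e(t),\ \Lambda_rt'+Ce(t')\big].
\]
For small $\eta$ they are at most $2\Lambda(t'\vee u)$. So, on $\cS_u$, any $k$
consecutive packets among them have total size at $j$ within $4e(t')$ of
$\bar v_{rj}k$. By work conservation and Condition~\ref{c:ff}, the work $w$ at
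station $j$ at time $-t$ satisfies
\[
0\le w\le-\Delta(t'-t)+Ce(t').
\]
Hence $t'-t\le C\eta(t'\vee u)\le(t'\vee u)/2$ for small $\eta$, which gives
(a). Of the class $r$ packets present at $j$, only the oldest has received
service there. Therefore $\bar v_{rj}(Q_{rj}(t)-1)-4e(t')\le w\le Ce(t')$.
Together with (a), this gives (b).

Now take two copies of the network, started at or before $-4^Ju$, and put
$t_j=4^{J-j}u$. Their external arrivals agree on $(-t_0,0]$. Suppose that
stations $1,\dots,j-1$ evolve identically on $(-t_{j-1},0]$. Then station $j$
has the same input in both copies on this interval. By work conservation, the
copy with more work at $j$ at time $-t_{j-1}=-4t_j$ has at least as much work
there at all later times. By (a) with $t=t_j$, station $j$ of that copy is empty
at some time in $(-4t_j,-t_j]$. At that time it is empty in both copies, and
from then on it evolves identically in both. Induction on $j$ completes the
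proof.
\end{proof}

Fix this $\eta$, and put $u_k=2^k\tau/\eta$ for $k\ge0$.

\begin{lemma}\label{l:tails}
For $u\ge\tau/\eta$ we have $\PP_0(\cA_u^c)\le C(\tau/u)^4$. If also
$\beta u\le1/100$, then $\PP(\cA_u^c)\le C\tau/u$. Moreover,
\begin{equation}\label{e:sizes}
\sum_{k\ge0}u_k\,\PP(\cS_{u_k}^c)\le C\tau .
\end{equation}
\end{lemma}

\begin{proof}
Under either law, the variables
\[
D_k=\max_r\sup_{0\le t\le u}|A^r(ku+t)-A^r(ku)-\Lambda_rt|,\qquad k\ge0,
\]
form a stationary sequence. On $\cA_u^c$, some average
$(D_0+\dots+D_k)/(k+1)$ exceeds $\eta\Delta u/2$. By Jensen's inequality and
\eqref{e:max}, the probability of $\cA_u^c$ is at most $(2/(\eta\Delta u))^p$
times the $p$th moment of $D_0$, for any $p\ge1$. Since $\Lambda u\ge1$, Doob's
inequality gives $\EE_0D_0^8\le C(\Lambda u)^4$. Taking $p=8$ proves the first
claim. If $\beta u\le1/100$, then \eqref{e:w1} with $\kappa=1$ gives
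$\EE D_0^2\le2(\EE_0D_0^4)^{1/2}\le C\Lambda u$. Taking $p=2$ proves the second.

For \eqref{e:sizes} we use an inequality of Chow and Lai~\cite{CL}, whose short
proof we include. Let $S(i)$ be a random walk with centered steps distributed as
$Y$. Stop it when $|S|$ first exceeds $x$, and apply Kolmogorov's inequality
before and after that time. This gives
\[
\PP\Big(\max_{i\le n}|S(i)|>3x\Big)\le n\PP(|Y|>x)+\min(1,n\EE Y^2/x^2)^2 .
\]
Take $x=\vartheta n/12$ with $\vartheta>0$, and sum over $n$:
\begin{equation}\label{e:CL}
\sum_{n\ge1}\PP\Big(\max_{i\le n}|S(i)|>\vartheta n/4\Big)\le C\,\EE Y^2/\vartheta^2 .
\end{equation}

Apply this to $S(i)=S_{rj}(i)-\bar v_{rj}i$ with $\vartheta=\eta\Delta/\Lambda$.
Put $n_l=\Lambda u_l\ge1$ and $p_l=\PP(\max_{i\le2n_l}|S(i)|>\vartheta n_l)$.
Every term of \eqref{e:CL} with $2n_l\le n<4n_l$ is at least $p_l$, so
$\sum_ln_lp_l\le C/\vartheta^2$. The pair $(r,j)$ violates $\cS_{u_k}$ with
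probability at most $\sum_{l\ge k}p_l$. Its contribution to \eqref{e:sizes} is
therefore at most $2\Lambda^{-1}\sum_ln_lp_l\le C\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ff}]
By the ergodic theorem for each source and the strong law for the sizes,
$\cA_u\cap\cS_u$ holds almost surely for all large $u$, under either law. So
Lemma~\ref{l:couple} gives the steady state.

Let $h$ be a measurable function of the state with $0\le h\le1$. Put
$s_k=4^Ju_k$, and let $H_k$ be $h(X^{s_k})$ averaged over the sizes. It is the
same function of the arrivals in $(-s_k,0]$ under both laws. The event $\cS_u$ is
independent of the arrivals. By Lemma~\ref{l:couple},
\[
|H_{k+1}-H_k|\le\mathbf 1(\cA_{u_k}^c)+\PP(\cS_{u_k}^c).
\]
By Lemma~\ref{l:tails}, the $L^2(\PP_0)$ norm of $H_{k+1}-H_k$ is then at most
$C4^{-k}+\PP(\cS_{u_k}^c)$.

If $\beta s_0>1/100$, then $\beta\tau$ is bounded below and there is nothing to
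prove. Otherwise let $l$ be the largest index with $\beta s_l\le1/100$. Apply
\eqref{e:w1} with $\kappa=1$ to $H_0$ and to each difference, each on its own
window. By \eqref{e:sizes},
\[
|\EE H_l-\EE_0H_l|\le C\beta\Big(s_0+\sum_{k<l}s_{k+1}
\big(4^{-k}+\PP(\cS_{u_k}^c)\big)\Big)\le C\beta\tau .
\]
Under either law, Lemmas~\ref{l:couple} and~\ref{l:tails} show that the steady
state differs from $X^{s_l}$ with probability at most $C\tau/u_l$. By the choice
of $l$, this is at most $C\beta\tau$. Taking the supremum over $h$ finishes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:markov}}

Both norms in Condition~\ref{c:markov} are monotone in $|f|$ and satisfy
$\|1\|\le1$. The third inequality of \eqref{e:relax} extends to functions with
values in a separable Hilbert space. For the $L^2$ norm, expand in an orthonormal
basis. For the weighted norm, test against unit vectors.

Put $\kappa=1/(64K^4)$, and fix a measurable $h$ with $0\le h\le1$. Run
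\eqref{e:rec} for $m$ steps from a state $x$. Let $H_m(x)$ be the value of $h$ at
the final state, averaged over the $U$'s. It is a function of the arrivals in $m$
consecutive blocks of length $\tau$. Within a longer window, we regard it as a
function of the \emph{last} $m$ blocks. Put
\[
\bar H_m=\int H_m(x)\,\pi(dx),\qquad \phi_m(x)=|H_m(x)-\bar H_m|_\kappa .
\]
By invariance of $\pi$, $\EE_0\bar H_m=\pi h$.

Given all its arrivals, a network need not forget its initial state. The next
lemma shows that it does forget in the weaker norm $|\cdot|_\kappa$.

\begin{lemma}\label{l:forget}
For all $m\ge0$, we have $\|\phi_m\|\le2^{-m}$ and
$|\bar H_{m+1}-\bar H_m|_\kappa\le2^{-m}$.
\end{lemma}

\begin{proof}
Clearly $\|\phi_0\|\le1$. The Hilbert-valued function $f=H_m-\bar H_m$ has
$\pi f=0$. Let $\alpha$ be the earliest of $m+1$ blocks. Then
\[
D(x):=H_{m+1}(x)-\bar H_m=\EE_Uf(\Phi(x,\alpha,U)).
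\]
Under $\PP_0$ the blocks are independent, and chaos orders add over blocks. The
part of $D(x)$ of order $0$ in $\alpha$ is $Pf(x)$. Each of the other parts
receives from $\alpha$ a weight at most $\kappa$. By Jensen's inequality,
\[
|D(x)|_\kappa^2\le|Pf(x)|_\kappa^2+\kappa\,P\phi_m^2(x).
\]
By \eqref{e:relax}, the function $x\mapsto|D(x)|_\kappa$ has norm at most
\[
\Big(\frac1{8K}+\sqrt\kappa\,K\Big)\|\phi_m\|=\frac{\|\phi_m\|}{4K}.
\]
Therefore $\pi D=\bar H_{m+1}-\bar H_m$ satisfies
$|\pi D|_\kappa\le\|\phi_m\|/4$. Since $\phi_{m+1}=|D-\pi D|_\kappa$, we also get
$\|\phi_{m+1}\|\le\|\phi_m\|/2$.
\end{proof}

Next we show that the true network is rarely in a state from which forgetting is
slow. Let $\cF_k$ be generated by $\cH_{k\tau}$, $X_0$ and $U_0,\dots,U_{k-1}$.
The arrivals after $k\tau$ have the same conditional law given $\cF_k$ as given
$\cH_{k\tau}$. So \eqref{e:w2} holds given $\cF_k$, also when $F$ depends on
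$X_k$.

\begin{lemma}\label{l:tight}
If $\beta\tau\le1/100$, then for every $y>0$,
\[
\limsup_{k\to\infty}\ \sup_{\phi\ge0,\ \|\phi\|\le1}\PP(\phi(X_k)>y)
\le250\,\beta\tau+C_Ky^{-1/2}.
\]
\end{lemma}

\begin{proof}
We build a Lyapunov function above $\phi$, by an iteration like that of Rubio de
Francia in the theory of weights. Put $\psi_0=\phi$,
$\psi_{i+1}=2|P\psi_i-\pi\psi_i|$ and $\psi=\sum_i\psi_i$. By \eqref{e:relax},
$\|\psi_i\|\le4^{-i}$. Hence $\psi\ge\phi$, $\|\psi\|\le2$, and
\[
P\psi\le\pi\psi+\tfrac12\psi\le2K+\tfrac12\psi\le\tfrac34(\psi\vee8K).
\]
Put $Y_k=(\psi(X_k)/(8K))^{1/2}$ and $\zeta_k=Z_1(k\tau,\tau)$. By \eqref{e:w2}
for the norm $|\cdot|_1$,
\begin{equation}\label{e:drift}
\EE[Y_{k+1}\mid\cF_k]\le e^{\zeta_k}\sqrt{3/4}\,(Y_k\vee1).
\end{equation}

Let $G_k$ be the event that $\zeta_j+\dots+\zeta_{k-1}\le(k-j)/10$ for all
$0\le j<k$. By \eqref{e:max}, $\PP(G_k^c)\le250\beta\tau$. In the weighted case,
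let $\Omega_M=\{V(X_0)\le M\}$. In the $L^2$ case, let $\Omega_M$ be the event
that the density of the initial law, evaluated at $X_0$, is at most $M$. In both
cases $\EE[\psi(X_0);\Omega_M]\le2M$, and $\PP(\Omega_M)\to1$ as $M\to\infty$.

For $1\le j<k$, let $B_j$ be the event that $j$ is the last index in
$\{1,\dots,k-1\}$ with $Y_j\le1$. Let $B_0$ be the event that there is no such
index. Applying \eqref{e:drift} successively at times $k-1,\dots,j$ gives
\[
\EE\big[Y_ke^{-\zeta_j-\dots-\zeta_{k-1}};B_j\cap\Omega_M\big]\le
(3/4)^{(k-j)/2}\times
\begin{cases}1,&j\ge1,\\1+\sqrt M,&j=0.\end{cases}
\]
Put $q=e^{1/10}\sqrt{3/4}<1$. Summing over $j$, we obtain
\[
\EE[Y_k;G_k\cap\Omega_M]\le(1-q)^{-1}+q^k(1+\sqrt M).
\]
Neither this bound nor the event $G_k\cap\Omega_M$ depends on $\phi$. Apply
Markov's inequality, let $k\to\infty$, and then let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:markov}]
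Let $m=\lfloor\kappa/(100\beta\tau)\rfloor$. If $m=0$, the bound is trivial.
Otherwise $1/m\le C_K\beta\tau$. Evaluate $H_m$ at the arrivals in
$(k\tau,(k+m)\tau]$. Then
\begin{equation}\label{e:split}
\EE h(X_{k+m})-\pi h=(\EE\bar H_m-\EE_0\bar H_m)+\EE[H_m(X_k)-\bar H_m].
\end{equation}
The function $\bar H_0$ is constant, and $\bar H_{i+1}-\bar H_i$ depends on a
window of length $(i+1)\tau$. By \eqref{e:w1} and Lemma~\ref{l:forget}, the first
term of \eqref{e:split} is at most
$25\beta\tau\kappa^{-1}\sum_i(i+1)2^{-i}\le C_K\beta\tau$ in absolute value.

By \eqref{e:w2}, the second term is at most $\EE\min(1,e^Z\phi_m(X_k))$ in
absolute value, where $Z=Z_\kappa(k\tau,m\tau)$ has mean at most $1/4$. This
expectation is at most
\[
\PP(Z>m/10)+\PP\big(2^m\phi_m(X_k)>2^{m/2}\big)+e^{m/10}2^{-m/2}.
\]
The first and third terms are at most $C/m$. By Lemmas~\ref{l:forget}
and~\ref{l:tight}, the supremum over $h$ of the middle term has upper limit at
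most $250\beta\tau+C_K2^{-m/4}$ as $k\to\infty$. Each of these quantities is at
most $C_K\beta\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:jackson}]
Let $U_k$ consist of the Poisson service clocks and the routing decisions in the
$k$th block. Then $X_k=Q(k\tau)$ has the form \eqref{e:rec}. Every initial law
has a density with respect to $\pi$.

Put $\nabla_jf(x)=f(x+e_j)-f(x)$ and $\nabla_0f=0$. Since
$\pi(x+e_j)=\rho_j\pi(x)$, the generator $\mathsf G$ of the Poisson model, which
is bounded on $L^2(\pi)$, satisfies
\[
-\pi(f\,\mathsf Gf)=\frac12\sum_{i,j=0}^J\nu_{ij}\,\pi\big[(\nabla_if-\nabla_jf)^2\big]
\ge g\sum_{j=1}^J\nu_j\,\pi\big[(\nabla_jf)^2\big],
\]
by \eqref{e:g}. For a single geometric law with parameter $\rho$, shifting by one
gives $\|f-f(0)\|_2\le\sqrt\rho\,(\|f-f(0)\|_2+\|\nabla f\|_2)$. So
${\rm Var}f\le\rho(1-\sqrt\rho)^{-2}\|\nabla f\|_2^2$. By the Efron--Stein
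inequality for the product law $\pi$,
\[
-\pi(f\,\mathsf Gf)\ge\frac g4\min_j\mu_j(1-\rho_j)^2\,{\rm Var}_\pi f .
\]
Hence $\|Pf-\pi f\|\le e^{-9/4}\|f\|\le\|f\|/8$ in $L^2(\pi)$, and
Theorem~\ref{t:markov} applies with $K=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:single}}

Put $\varepsilon=1-\rho$ and $\xi(t)=\lambda\sum_n(W_n(t)-\gamma)$, so that
$\|\xi(0)\|_2=\delta\Delta$. Let $\cW$ be generated by the processes $W_n$. We
can write
\begin{equation}\label{e:sup}
L=\sup_{t\ge0}\big(\Gamma(\Theta(t))-\mu t\big),\qquad
\Theta(t)=\Lambda t+\int_{-t}^0\xi(s)\,ds,
\end{equation}
where $\Gamma$ is a compound Poisson process with rate $1$ and jumps distributed
as $v$, independent of $\cW$. In particular, $L$ is nondecreasing in the function
$\Theta$.

Let $v_e$ have density $\PP(v>x)$. Let $T(x)$ be the least $k\ge0$ such that a
sum of $k$ independent copies of $v_e$ exceeds $x$. By the Pollaczek--Khinchine
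formula, the stationary work in the M/G/1 queue with arrival rate
$\ell\in[0,\mu)$ exceeds $x$ with probability
\[
\Psi(\ell,x)=\EE(\ell/\mu)^{T(x)}.
\]

\begin{lemma}\label{l:identity}
Let $M(x)=\EE\big[\xi(0)\big(\PP(L>x\mid\cW)-\Psi(\Lambda,x)\big)\big]$. With
$L_0$ and $v_e$ independent,
\begin{equation}\label{e:identity}
\PP(L>x)-\PP(L_0>x)=\Delta^{-1}\,\EE M(x-L_0-v_e).
\end{equation}
Moreover,
\begin{equation}\label{e:quenched}
\sup_x|\PP(L>x\mid\cW)-\Psi(\Lambda,x)|\le\xi^*/\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $L(t)$ be the stationary work process. For $s>0$, the bounded process
$e^{-sL(t)}$ has zero mean drift. Dividing this relation by $s$, we get
\[
\mu\,\EE[e^{-sL};L>0]=\EE e^{-sv_e}\;\EE[(\Lambda+\xi(0))e^{-sL}].
\]
Letting $s\downarrow0$ gives $\PP(L>0)=\rho$. Since
$\EE e^{-sL_0}=\varepsilon/(1-\rho\,\EE e^{-sv_e})$, solving for $\EE e^{-sL}$
yields
\[
\EE e^{-sL}-\EE e^{-sL_0}
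=\Delta^{-1}\,\EE e^{-sL_0}\;\EE e^{-sv_e}\;\EE[\xi(0)e^{-sL}].
\]
Inverting the transforms and using $\EE\xi(0)=0$ gives \eqref{e:identity}.

Next, $(\Lambda-\xi^*)^+t\le\Theta(t)\le(\Lambda+\xi^*)t$. By \eqref{e:sup},
$\PP(L>x\mid\cW)$ lies between the values of $\EE z^{T(x)}$ at
$z=(\rho-\xi^*/\mu)^+$ and at $z=\min(1,\rho+\xi^*/\mu)$. For $0\le z\le1$ and all
$k$, we have $|z^k-\rho^k|\le|z-\rho|/\varepsilon$. This gives
\eqref{e:quenched}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:single}{\rm(i)}]
By \eqref{e:quenched} and \eqref{e:max},
$|M(x)|\le\|\xi(0)\|_2\|\xi^*\|_2/\Delta\le2\delta^2\Delta$. Insert this in
\eqref{e:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:single}{\rm(ii)}]
Here $\varepsilon\to0$ and $\delta\to0$. Let $\chi(y)=ye^{-y}$ for $y\ge0$, and
$\chi(y)=0$ for $y<0$. Since $\EE v_e=\sigma^2/2=b\varepsilon$, the law of large
numbers gives $\varepsilon T(by)\to y$ in probability, uniformly for $y$ in
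compact subsets of $[0,\infty)$. Hence $L_0/b$ converges in law to a unit
exponential variable. Also, $T$ is monotone and $\chi$ vanishes at infinity, so
\begin{equation}\label{e:deriv}
\Delta\,\partial_\ell\Psi(\ell,by)
=\EE\big[\varepsilon T(by)(\ell/\mu)^{T(by)-1}\big]=\chi(y)+o(1),
\end{equation}
uniformly in $y\in\mathbb R$ and $|\ell-\Lambda|\le\sqrt\delta\,\Delta$.

We now show that, to first order, $\xi$ may be frozen at its value at time $0$.
For $u>0$, put
\[
\omega_u=\sup_{0<t\le2u}\Big|\frac1t\int_{-t}^0\xi(s)\,ds-\xi(0)\Big| .
\]
Let $\bar\xi(t)$ be the average of $\xi$ over $[t-\sqrt u,t]$. Then
\[
\omega_u\le(\xi-\bar\xi)^*+|\xi(0)-\bar\xi(0)|+\int_{-2u}^0|\bar\xi'(s)|\,ds .
\]
By \eqref{e:max},
$\|\omega_u\|_2\le3\|\xi(0)-\bar\xi(0)\|_2+4\sqrt u\,\|\xi(0)\|_2$. The ratio
$\|\xi(0)-\bar\xi(0)\|_2/\|\xi(0)\|_2$ does not depend on $N$. It tends to $0$ with
$u$, because $W_1$ is almost surely constant near $0$. Thus
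\begin{equation}\label{e:omega}
\|\omega_u\|_2/(\delta\Delta)\to0\quad\mbox{as $u\to0$, uniformly in $N$.}
\end{equation}

Fix $u$, and put $\ell_\pm=\Lambda+\xi(0)\pm\omega_u$. Almost surely,
$|\xi(0)|\le\xi^*$ and $\omega_u\le2\xi^*$. Treating $t\le2u$ and $t>2u$
separately, we find
\begin{equation}\label{e:sandwich}
\ell_-t-4\xi^*(t-u)^+\le\Theta(t)\le\ell_+t+4\xi^*(t-u)^+ .
\end{equation}
On the event $B=\{7\xi^*\le\sqrt\delta\,\Delta\}$, all the slopes in
\eqref{e:sandwich} lie in the range of \eqref{e:deriv}.

Suppose that $\Theta$ in \eqref{e:sup} is replaced by a function with slope
$\ell$ on $[0,u]$ and slope $\ell'$ afterwards, both in this range. Put
$Y=\Gamma(\ell u)-\mu u$. By the Markov property at time $u$, the probability
that the supremum exceeds $by$ differs from $\Psi(\ell,by)$ by at most
\[
\EE|\Psi(\ell',by-Y)-\Psi(\ell,by-Y)|
\le\frac{|\ell'-\ell|}{\Delta}\big(\EE\chi(y-Y/b)+o(1)\big).
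\]
The variable $Y$ has mean $-\Delta u(1+o(1))$ and variance $O(\Lambda)$. Both
$\Delta^2/\Lambda$ and $\Delta/b$ are of order $N\varepsilon^2$, which tends to
infinity. So $-Y/b\to\infty$ in probability, and $\EE\chi(y-Y/b)\to0$ uniformly
in $y\ge0$ and $\ell$. Combining this with \eqref{e:sandwich} and
\eqref{e:deriv}, we obtain on $B$
\[
\Big|\PP(L>by\mid\cW)-\Psi(\Lambda,by)-\frac{\xi(0)}{\Delta}\chi(y)\Big|
\le\frac{\omega_u+o(1)\,\xi^*}{\Delta}.
\]
Here $o(1)$ is deterministic and uniform in $y$. For $y<0$ the left side is zero.

Off $B$, the left side is at most $2\xi^*/\Delta$ by \eqref{e:quenched}. Since
$\xi(0)$ is a sum of bounded i.i.d.\ centered variables, \eqref{e:max} gives
$\|\xi^*\|_4\le C\delta\Delta$. Hence $\EE[(\xi^*)^2;B^c]=o(\delta^2\Delta^2)$.
Multiply by $|\xi(0)|$ and take expectations. Pass to the limit along the sequence,
and then let $u\to0$, using \eqref{e:omega}. We get
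\[
M(by)=\delta^2\Delta\,(\chi(y)+o(1))\qquad\mbox{uniformly in }y\in\mathbb R .
\]
Finally, $(L_0+v_e)/b$ converges in law to a unit exponential variable, and
$\chi$ is bounded and Lipschitz. The claim follows from \eqref{e:identity} and
the identity $\int_0^y\chi(y-z)e^{-z}dz=y^2e^{-y}/2$. This function has maximum
$2e^{-2}$, at $y=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:single}{\rm(iii)}]
Suppose that $\dk(L,L_0)\to0$ along a subsequence, and restrict to it. The
exponential limit of $L_0/b$ used only $\varepsilon\to0$. Hence
\begin{equation}\label{e:explimit}
\PP(\varepsilon L>t)\to e^{-2t/\sigma^2},\qquad t>0 .
\end{equation}
We show that the ON-periods contribute extra Gaussian variance, which is
incompatible with this decay rate.

Fix $t>0$, and put $s=t/(\mu\varepsilon^2)$. As $N\varepsilon^2$ is bounded,
$s\to\infty$ as $t\to\infty$, uniformly along the sequence. Let
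$Y=\varepsilon(\Gamma(\Theta(s))-\mu s)$ be the scaled net input in $(-s,0]$.
Then $\varepsilon L\ge Y$. Also $Y\ge-\varepsilon L(-s)-I$, where $I\ge0$ is
$\varepsilon\mu$ times the idle time in $(-s,0]$. Since $\PP(L=0)=\varepsilon$, we
have $\EE I=t$. For $0<\eta<1$, Markov's inequality and \eqref{e:explimit} give
\begin{equation}\label{e:lower}
\liminf\PP\big(Y\ge-(1+2\eta)t\big)\ge\eta/2-e^{-2\eta t/\sigma^2}.
\end{equation}

A cycle is an ON-period together with the next OFF-period. Choose $c$ so that a
cycle has length at most $c$ with positive probability. Call a cycle
\emph{short} if it has length at most $c$ and lies in $(-s,0]$. Let $\cG$ be
generated by the starting times of all cycles of all sources, and by the
processes $W_n$ outside the short cycles. Given $\cG$, the ON-lengths of the
short cycles are independent and bounded by $c$. Each has a conditional variance
that is a function of its cycle length. This variance is almost surely positive,
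because the periods have densities.

Let $w$ be the sum of these variances. Apply the $L^1$ ergodic theorem to one
source, and use the triangle inequality. As $s\to\infty$,
\[
\frac w{Ns}\to w_0>0,\qquad \frac{\EE[\Theta(s)\mid\cG]}{\Lambda s}\to1
\qquad\mbox{in $L^1$, uniformly in $N$,}
\]
for a constant $w_0$. The conditional variance of $Y$ given $\cG$ is
\[
\mathcal V=\varepsilon^2\lambda^2w+\varepsilon^2\sigma^2\,\EE[\Theta(s)\mid\cG].
\]
Since $\varepsilon^2\Lambda s=\rho t$, it follows that
$\mathcal V/(\rho t)\to\sigma^2+\sigma_1^2$ in $L^1$ as $t\to\infty$, uniformly
along the sequence, where $\sigma_1^2=\lambda w_0/\gamma>0$. In particular,
$\PP(|Y-\EE[Y\mid\cG]|>\eta t)\le C/(\eta^2t)$ for large $t$. Together with
\eqref{e:lower}, this shows that for all large $t$,
\begin{equation}\label{e:good}
\liminf\PP\big(\EE[Y\mid\cG]\ge-(1+3\eta)t,\
\mathcal V\ge(\sigma^2+\sigma_1^2/2)t\big)\ge\eta/4 .
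\end{equation}

Fix such a $t$. Write $Y-\EE[Y\mid\cG]=Y_1+Y_2$, where
\[
Y_1=\varepsilon(\Theta(s)-\EE[\Theta(s)\mid\cG]),\qquad
Y_2=\varepsilon(\Gamma(\Theta(s))-\Theta(s)).
\]
Given $\cW$, the characteristic function of $Y_2$ at $z$ is
$\exp(-(\sigma^2z^2/2+o(1))\varepsilon^2\Theta(s))$. Here
$\varepsilon^2\Theta(s)=\varepsilon^2\EE[\Theta(s)\mid\cG]+\varepsilon Y_1$, and
$\varepsilon Y_1\to0$ in $L^2$. Given $\cG$, the variable $Y_1$ is a sum of
independent centered terms bounded by $\varepsilon\lambda c$. Also,
$\EE\mathcal V$ is bounded. Therefore, for every $z$,
\[
\EE[e^{iz(Y_1+Y_2)}\mid\cG]-e^{-z^2\mathcal V/2}\to0\quad\mbox{in probability.}
\]
So, on the event in \eqref{e:good}, the Kolmogorov distance between the
conditional law of $Y_1+Y_2$ and the centered normal law with variance
$\mathcal V$ tends to $0$ in probability.

Let $\mathcal N$ be a standard normal variable. From $\varepsilon L\ge Y$,
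\eqref{e:explimit} and \eqref{e:good}, we conclude that
\[
e^{-2t/\sigma^2}\ge\frac\eta4\,
\PP\bigg(\mathcal N>\frac{(2+3\eta)\sqrt t}{\sqrt{\sigma^2+\sigma_1^2/2}}\bigg)
\]
for all large $t$. Taking logarithms and letting $t\to\infty$ gives
$2/\sigma^2\le(2+3\eta)^2/(2\sigma^2+\sigma_1^2)$. This is false for small $\eta$.
\end{proof}

\end{document}
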